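\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{\textbf{Empirical phi-divergence test statistics under misspecified null
hypotheses: the exact range of the chi-squared limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment conditions seldom hold exactly. \emph{Felipe et al. (2015)} obtained the
chi-squared null limit of two families of phi-divergence statistics, built on the
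exponentially tilted empirical likelihood estimator of \emph{Schennach (2007)},
for correctly specified models. We determine how much misspecification this limit
tolerates when the tested value is only pseudo-true. Suppose that moments of order
$q>2$ are bounded under the data distribution and under its exponential tilt. The
likelihood ratio statistic and the whole second family keep their limit if the
moment condition is violated by $o(n^{-1/(2q-2)}(\log n)^{(q-2)/(q-1)})$. This
rate is exact, including the logarithm, and beyond it no test can always separate
pseudo-true values at distances much larger than $n^{-1/2}$. The other members of
the first family have smaller exact thresholds, past which their level can tend to
$1/2$. A simple correction gives them the optimal range.
\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\dots,X_n$ with a common distribution $F$,
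and a vector $g(X,\theta)$ of $r$ estimating functions for a parameter
$\theta\in\mathbb{R}^p$, $r\geq p$. The model is correctly specified at $\theta_0$
when
\begin{equation}
\E[g(X,\theta_0)]=0. \label{mom}
\end{equation}
Estimators of $\theta_0$ are provided by the generalized method of moments (GMM) of
Hansen (1982), by empirical likelihood (Qin and Lawless (1994)) and by exponential
tilting (Kitamura and Stutzer (1997)). Schennach (2007) merged the last two
methods into exponentially tilted empirical likelihood (ETEL). When no parameter
value satisfies (\ref{mom}), the ETEL estimator targets the \emph{pseudo-true
value}, which minimizes the population version of its criterion.

Following Balakrishnan et al. (2015), Felipe et al. (2015) used this estimator to
build two families of statistics, $T_n^\phi$ and $S_n^\phi$, for testing
$\theta=\theta_0$. The first contains the likelihood ratio statistic $G_n^2$.
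Their main result (Theorem 2 there) is that both families converge to $\chi^2_p$
under (\ref{mom}) and a third moment assumption. Their limit theorems for
misspecified models concern alternatives, so they leave open the level of the
tests when $\theta_0$ is the pseudo-true value.

Earlier work on misspecification concentrates on two regimes. In the local one,
(\ref{mom}) is violated by $O(n^{-1/2})$; see Newey (1985) and Kitamura, Otsu and
Evdokimov (2013). In the global one the violation is fixed; see Hall and Inoue
(2003) for GMM, and Schennach (2007), Lee (2016), Chib, Shin and Simoni (2018) and
Antoine and Dovonon (2021) for procedures based on exponential tilting.
Schennach's normal limit in this regime assumes square integrable tilting weights,
and Wald tests based on it use a sandwich variance. For continuously updated GMM,
Kleibergen and Zhan (2021) propose a modified score test of the pseudo-true value
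that also allows weak identification. We know of no result locating the point
between the two regimes at which the chi-squared limit of $T_n^\phi$, $S_n^\phi$
or even $G_n^2$ is lost.

This paper locates it. Let $\eps_n$ be the size of the violation of (\ref{mom}),
and let moments of order $q>2$ be bounded under $F$ and under its exponential
tilt. The weights need not have a finite variance. Put
\begin{equation}
\bar\eps_n=n^{-1/(2q-2)}(\log n)^{(q-2)/(q-1)}. \label{crit}
\end{equation}
We show that $G_n^2$ and every $S_n^\phi$ converge to $\chi_p^2$ if
$\eps_n=o(\bar\eps_n)$. With three moments, $\bar\eps_n=n^{-1/4}\sqrt{\log n}$,
which is far outside the local regime. The conclusion can fail when $\eps_n$ is any
positive multiple of $\bar\eps_n$, and the obstruction applies to all tests. For
$T_n^\phi$ the exact threshold is $n^{-1/(2m-2)}$, where $m=\min(k,q)$ and $k$ is
the order of the first derivative at $1$ in which $\phi$ differs from the
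Kullback--Leibler function. In particular, the statistic recommended by Felipe et
al. (2015) can have limiting level $1/2$ in situations where $G_n^2$ has the
correct level.

Section \ref{s2} sets up the null hypothesis under misspecification. The main
theorem is proved in Section \ref{s3}. Section \ref{s4} shows that its rates
cannot be improved and describes what happens under fixed misspecification.
Section \ref{s5} compares the theory with published simulations, and Section
\ref{s6} concludes. The proof of the basic expansion is in the Appendix.

\section{Exponentially tilted empirical likelihood under misspecification\label{s2}}

The dimensions $p$ and $r$ are fixed, but $F$ may depend on $n$. We write
$\En h=n^{-1}\sum_i h(X_i)$, $g(\theta)=g(X,\theta)$ and
$G(\theta)=\partial g(\theta)/\partial\theta^\top$. Without an argument, $g$ and
$G$ are evaluated at $\theta_0$. The letter $C$ denotes constants that do not
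depend on $n$.

Let $t(\theta)$ solve $\En[e^{t^\top g(\theta)}g(\theta)]=0$. The vector
$p_{ET}(\theta)$ of tilted probabilities has entries $e^{\ell(X_i,\theta)}/n$,
where
\[
\ell(\theta)=t(\theta)^\top g(\theta)-\log\En e^{t(\theta)^\top g(\theta)} .
\]
Let $\Phi$ be the class of convex, twice continuously differentiable functions on
$(0,\infty)$ with $\phi(1)=\phi'(1)=0$, normalized by $\phi''(1)=1$. For
probability vectors put $D_\phi(a,b)=\sum_i b_i\phi(a_i/b_i)$. If $u$ is the
uniform vector, then
\[
L_n^\phi(\theta):=D_\phi(u,p_{ET}(\theta))=\En f(\ell(\theta)),\qquad
f(y)=e^y\phi(e^{-y}).
\]
Here $f(0)=f'(0)=0$ and $f''(0)=1$. The ETEL criterion is $L_n^{\phi_0}$, with
$\phi_0(x)=x\log x-x+1$, for which $f'(y)=e^y-1$.

Differentiating the equation for $t=t(\theta)$ gives, as in Lemmas 10 and 11 of
Felipe et al. (2015),
\begin{align}
\nabla\ell&=G(\theta)^\top t-\En[e^\ell G(\theta)^\top]t
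 -\widehat A\,\widehat\Omega^{-1}g(\theta), \label{dl}\\
\nabla L_n^\phi(\theta)&=\En[f'(\ell)G(\theta)^\top]t
 -\En[f'(\ell)]\,\En[e^\ell G(\theta)^\top]t
 -\widehat A\,\widehat\Omega^{-1}\En[f'(\ell)g(\theta)], \label{grad}
\end{align}
where $\widehat A=\En[e^\ell G(\theta)^\top(I_r+t\,g(\theta)^\top)]$ and
$\widehat\Omega=\En[e^\ell g(\theta)g(\theta)^\top]$.

We turn to the population quantities at $\theta_0$. Assume that
$\E[e^{t^\top g}g]=0$ has a solution $t_*$, and set
\[
\eps=\eps_n=\|t_*\|,\qquad \tau_*=\log\E e^{t_*^\top g},\qquad
y=t_*^\top g-\tau_* .
\]
The tilted distribution $e^y\,dF$ satisfies (\ref{mom}), and $\eps=0$ exactly when
$F$ does. With $A=\E[e^yG^\top(I_r+t_*g^\top)]$ and $\Omega=\E[e^ygg^\top]$, the
counterpart of (\ref{grad}) is
\begin{equation}
b^\phi=\E[f'(y)G^\top]t_*-\E[f'(y)]\,\E[e^yG^\top]t_*-A\Omega^{-1}\E[f'(y)g].
\label{b}
\end{equation}
The pseudo-true value minimizes
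\[
\Lambda(\theta)=\log\E\exp\{t_*(\theta)^\top(g(\theta)-\E g(\theta))\},
\]
where $t_*(\theta)$ is the population multiplier at $\theta$. When
differentiation under the expectation is allowed,
$b^{\phi_0}=\nabla\Lambda(\theta_0)$. We need only the first order condition, so
our null hypothesis is
\begin{equation}
H_0:\quad b^{\phi_0}=0. \label{H0}
\end{equation}
It says that $\theta_0$ solves the population ETEL estimating equations of
Schennach (2007). It is implied by (\ref{mom}).

Throughout, $\hth$ is any root of $\nabla L_n^{\phi_0}$ for which
$U_n=\sqrt n(\hth-\theta_0)$ is bounded in probability. We shall see that a local
minimizer with this property exists, so the root nearest to $\theta_0$ qualifies.
As in Qin and Lawless (1994) and Felipe et al. (2015), the assumptions are local
in $\theta$ and say nothing about distant minima.

\section{Null distribution of the empirical phi-divergence test statistics\label{s3}}

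The statistics of Felipe et al. (2015) are
\[
T_n^\phi=2n\{L_n^\phi(\theta_0)-L_n^\phi(\hth)\},\qquad
S_n^\phi=2nD_\phi(p_{ET}(\hth),p_{ET}(\theta_0)),\qquad G_n^2=T_n^{\phi_0}.
\]
Since $\hth$ need not be a stationary point of $L_n^\phi$, we also introduce
\[
\widetilde T_n^\phi=T_n^\phi+2n\,\nabla L_n^\phi(\hth)^\top(\hth-\theta_0).
\]
It is computed from (\ref{grad}), and it equals $G_n^2$ for $\phi=\phi_0$.

Fix a convex function $\omega(y)\geq1+e^y$ whose logarithm is Lipschitz. The basic
choice is $\omega(y)=1+e^y$, and it suffices for $G_n^2$ and for all $S_n^\phi$.
For $T_n^\phi$ and $\widetilde T_n^\phi$ we ask that $\phi$ be \emph{admissible},
meaning that $|f'|+|f''|\leq C\omega$. For the power divergence of index
$\lambda\neq-1$ we have $f'(y)=(e^y-e^{-\lambda y})/(1+\lambda)$. Thus the basic
choice covers $-1<\lambda\leq0$, and $1+e^y+e^{-\lambda y}$ covers any
$\lambda\ne-1$. For $\lambda=-1$ we have $f'(y)=ye^y$, and we may take
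$1+e^y+e^{cy}$ with any $c>1$.

\begin{condition}\label{RC}
Let $2<q\leq\infty$. The function $g(x,\cdot)$ is twice continuously
differentiable on a ball around $\theta_0$. With suprema taken over this ball, put
\[
N=\sup_\theta\{\|G(\theta)\|+\|\partial G(\theta)/\partial\theta\|\},\quad
M=1+\sup_\theta\|g(\theta)\|+\eps^{1/2}N,\quad W=\omega(t_*^\top g).
\]
i) $\eps_n\to0$, $\E[gg^\top]\to S_{11}$ positive definite, $\E G\to S_{12}$ of
rank $p$, and $\|G\|$ is uniformly integrable.\newline
ii) If $q<\infty$, then $\sup_n\E[W(M^q+N)]<\infty$. The label $q=\infty$ stands
for the assumption $\sup_n\E[W^2M^4+WN]<\infty$.
\end{condition}

For finite $q$ and the basic $\omega$, part ii) bounds ordinary moments under $F$
and under its tilt. The case $q=\infty$ is of the type used by Schennach (2007).
Under Condition \ref{RC},
\[
\E g=-\E\Big[\int_0^1e^{s t_*^\top g}ds\;gg^\top\Big]t_*=-(S_{11}+o(1))t_*,
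\]
so $\eps_n$ has the exact order of $\|\E g\|$. The rate condition is
\begin{equation}
\eps_n=o(\bar\eps_n)\quad\text{if }q<\infty, \label{rate}
\end{equation}
with $\bar\eps_n$ as in (\ref{crit}). No rate is required if $q=\infty$. Finally,
let
\[
V=(S_{12}^\top S_{11}^{-1}S_{12})^{-1},\qquad \xi_n=\sqrt n(\En g-\E g),\qquad
Z_n=S_{12}^\top S_{11}^{-1}\xi_n .
\]
By Lyapunov's theorem, $Z_n\law\mathcal N(0,V^{-1})$.

\begin{lemma}\label{exp}
Assume Condition \ref{RC} and (\ref{rate}), and let $\theta=\theta_0+n^{-1/2}v$.
Uniformly for $v$ in any bounded set, $t(\theta)$ exists with probability tending
to one, and
\begin{align}
\sqrt n\,\nabla L_n^\phi(\theta)&=\sqrt n\,b^\phi+Z_n+V^{-1}v+o_p(1)
 &&\text{for admissible }\phi, \label{e1}\\
2nD_\phi(p_{ET}(\theta),p_{ET}(\theta_0))&=v^\top V^{-1}v+o_p(1)
 &&\text{for all }\phi\in\Phi. \label{e2}
\end{align}
\end{lemma}

The lemma does not assume $H_0$. It is proved in the Appendix.

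We say that $\phi$ has \emph{order} $k$ if it is $k$ times continuously
differentiable near $1$ and $k$ is the least integer with
$\phi^{(k)}(1)\neq\phi_0^{(k)}(1)$. Then $k\geq3$, and for some $c_\phi\neq0$
\begin{equation}
\rho(y):=f'(y)-(e^y-1)=c_\phi y^{k-1}(1+o(1)),\qquad y\to0. \label{rho}
\end{equation}
Every power divergence with $\lambda\neq0$ has order $3$.

\begin{theorem}\label{main}
Assume Condition \ref{RC}, (\ref{rate}) and the null hypothesis (\ref{H0}).
\begin{enumerate}
\item[a)] The statistics $G_n^2$, $S_n^\phi$ for all $\phi\in\Phi$, and
$\widetilde T_n^\phi$ for all admissible $\phi$ differ by $o_p(1)$ and converge in
law to $\chi_p^2$.
\item[b)] For admissible $\phi$,
\begin{equation}
T_n^\phi=G_n^2-2\sqrt n\,(b^\phi)^\top U_n+o_p(1),\qquad
U_n\law\mathcal N(0,V). \label{Texp}
\end{equation}
Hence $T_n^\phi\law\chi_p^2$ if and only if $\sqrt n\,b^\phi\to0$. If
$\sqrt n\|b^\phi\|\to\infty$, then $P(T_n^\phi>x)\to1/2$ for every real $x$.
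\item[c)] Let $q<\infty$, let $\phi$ be admissible of order $k$, and put
$m=\min(k,q)$. Then $b^\phi=O(\eps_n^{m-1})$, so $T_n^\phi\law\chi^2_p$ whenever
$\eps_n=o(n^{-1/(2m-2)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
At first we assume only that $\sqrt n\,b^{\phi_0}$ is bounded. Integrating
(\ref{e1}) along a segment gives, uniformly for bounded $v$,
\begin{equation}
2n\{L_n^\phi(\theta_0+n^{-1/2}v)-L_n^\phi(\theta_0)\}
=2(\sqrt n\,b^\phi+Z_n)^\top v+v^\top V^{-1}v+o_p(1). \label{quad}
\end{equation}
For $\phi=\phi_0$ the linear coefficient is $O_p(1)$. The minimum over a
sufficiently large ball of values of $v$ is therefore interior, with limiting
probability arbitrarily close to one. This proves the existence claim of Section
\ref{s2}. For any root with $U_n=O_p(1)$, (\ref{e1}) gives
\begin{equation}
U_n=-V(Z_n+\sqrt n\,b^{\phi_0})+o_p(1). \label{U}
\end{equation}
Put $v=U_n$ in (\ref{e1}), (\ref{e2}) and (\ref{quad}). The linear terms cancel
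exactly in $\widetilde T_n^\phi$, whatever the size of $b^\phi$. Thus
\begin{equation}
G_n^2,\ S_n^\phi,\ \widetilde T_n^\phi\ =\ U_n^\top V^{-1}U_n+o_p(1). \label{W}
\end{equation}
Under $H_0$, (\ref{U}) and (\ref{W}) prove a).

Relation (\ref{Texp}) follows from (\ref{quad})--(\ref{W}). Suppose that
$\sqrt n\,b^\phi$ has a finite nonzero limit $\beta$ along a subsequence. Then
$T_n^\phi$ converges along it to $U^\top V^{-1}U-2\beta^\top U$, with
$U\sim\mathcal N(0,V)$, and this is negative with positive probability. Suppose
instead that $\sqrt n\|b^\phi\|\to\infty$. Along any subsequence on which
$b^\phi/\|b^\phi\|$ converges, $T_n^\phi/(\sqrt n\|b^\phi\|)$ has a centered
nondegenerate normal limit. This proves b).

Formula (\ref{b}) is linear in $f'$, so under $H_0$ we may replace $f'$ in it by
$\rho$. By (\ref{rho}) and admissibility, $|\rho(y)|\leq C|y|^{m-1}\omega(y)$ on
the whole line. It is shown in the Appendix that $|y|\leq C\eps M$ and
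$\omega(y)\leq CW$, and that $A$, $\Omega^{-1}$ and $\E[e^yG]$ are bounded. Since
also $\|G^\top t_*\|\leq\eps^{1/2}M$, each of the three terms is at most
$C\eps^{m-1}\E[WM^m]$. This proves c).
\end{proof}

\begin{remark}
Let $F$ be fixed and satisfy (\ref{mom}). Then $\eps_n=0$, $W$ is constant and
$b^\phi=0$, and Condition \ref{RC} with $q=3$ is Condition 1 of Felipe et al.
(2015). Admissibility is then irrelevant, because the proof evaluates $f$ only at
arguments that tend to zero uniformly. Their Theorem 2 is thus the case
$\eps_n=0$, $q=3$ of Theorem \ref{main}.
\end{remark}

The local power also keeps the form it has under correct specification.

\begin{corollary}\label{power}
Assume Condition \ref{RC}, (\ref{rate}) and
$\sqrt n\,b^{\phi_0}\to-V^{-1}\Delta$. Then the statistics in Theorem
\ref{main}\,a) converge in law to the noncentral distribution
$\chi_p^2(\Delta^\top V^{-1}\Delta)$.
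\end{corollary}

\begin{proof}
By (\ref{U}), $U_n\law\mathcal N(\Delta,V)$. Now apply (\ref{W}).
\end{proof}

\section{Limits to the robustness of the test statistics\label{s4}}

The rates of Theorem \ref{main} are already exact in the simplest overidentified
model,
\begin{equation}
X=(X^{(1)},X^{(2)})^\top,\qquad g(X,\theta)=(X^{(1)}-\theta,\;X^{(2)})^\top,
\qquad\theta_0=0. \label{model}
\end{equation}
Parts a) and b) below use an atom too light to be observed, an idea that goes back
to Bahadur and Savage (1956). Here tilting amplifies the atom, and the distance
needed to hide it produces the logarithm in (\ref{crit}).

\begin{theorem}\label{sharp}
Consider (\ref{model}). Let $2<q<\infty$, $\sigma=\{(q-2)/(8q)\}^{1/2}$ and
$0<a_n\leq n^{-1/(2q)}$. In each case below there is a sequence of distributions
$F$ that has the stated property and satisfies Condition \ref{RC} with
$\eps_n/a_n\to1$. For large $n$ it satisfies $H_0$, and $\theta_0$ is the unique
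global minimizer of $\Lambda$.
\begin{enumerate}
\item[a)] Let $\omega(y)=1+e^y$ and $a_n=c\,\bar\eps_n$ for large $n$, with $c>0$.
The statistics in Theorem \ref{main}\,a) converge in law to the noncentral
distribution $\chi_1^2(\sigma^2c^{2q-2})$.
\item[b)] Let $\omega(y)=1+e^y$ and $a_n/\bar\eps_n\to\infty$. There is a second
sequence $F^\circ$, also satisfying Condition \ref{RC} with $\eps_n/a_n\to1$,
whose pseudo-true values $\vartheta_n$ obey
$\sqrt n|\vartheta_n-\theta_0|\to\infty$. The total variation distance between the
laws of the sample under $F$ and $F^\circ$ tends to zero. Hence every test with
asymptotic level $\alpha$ under $F$ has asymptotic power at most $\alpha$ under
$F^\circ$.
\item[c)] Let $\phi$ be admissible of order $k$, $m=\min(k,q)$ and
$a_n=o(\bar\eps_n)$. Then $|b^\phi|/a_n^{m-1}$ has a positive limit. Hence
$T_n^\phi\law\chi_1^2$ only if $a_n=o(n^{-1/(2m-2)})$, and the level of the test
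tends to $1/2$ if $a_nn^{1/(2m-2)}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $a=a_n$. Since $G=(-1,0)^\top$ is constant, $A=G^\top$ and the first two
terms of (\ref{b}) cancel. With $(\cdot)_1$ denoting the first coordinate,
\begin{equation}
b^\phi=(\Omega^{-1}\E[f'(y)X])_1,\qquad b^{\phi_0}=-(\Omega^{-1}\E X)_1 .
\label{bm}
\end{equation}
We choose a centered distribution $Q$ and a vector $t$, and set
$dF\propto e^{-t^\top x}dQ$. Then $t_*=t$, $e^y=dQ/dF$, and $\Omega$ is the
covariance matrix of $Q$.

\emph{Step 1: a bounded example.} This step treats c) for $k\leq q$. Under $Q$ let
$Y$ be uniform on $[-\sqrt3,\sqrt3]$. Let $Z$ be the residual of the regression of
$Y^{k-1}$ on $(1,Y)$, scaled to unit variance, so that $\E_Q[Y^{k-1}Z]>0$. Let
$dF\propto e^{-aY}dQ$. Then $\E Y=-a(1+o(1))$ and $\E Z=O(a^2)$, so
$\gamma=-\E Z/\E Y=O(a)$. Put $X=(Z,Y-\gamma Z)^\top$. We have
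\[
t_*=a(\gamma,1)^\top,\qquad
\Omega^{-1}=\begin{pmatrix}1+\gamma^2&\gamma\\ \gamma&1\end{pmatrix},\qquad
(\Omega^{-1}X)_1=Z+\gamma Y.
\]
By (\ref{bm}) and the choice of $\gamma$, $H_0$ holds. As $y=aY+O(a^2)$,
(\ref{rho}) gives
\[
b^\phi=\E[\rho(y)(Z+\gamma Y)]=c_\phi a^{k-1}\{\E_Q[Y^{k-1}Z]+o(1)\}.
\]
Condition \ref{RC} holds with $S_{11}=I_2$, because $X$ is uniformly bounded.

\emph{Step 2: an example with a distant atom.} Let $R=y_0/a$ with a fixed $y_0>0$,
or let $R=(\log n)/a$. Put
\[
\pi=R^{-q},\qquad \nu=\frac{\pi R}{1-\pi},\qquad h=aR^{2-q}.
\]
The bound on $a$ gives
\begin{equation}
R^{2-q}=O(n^{-4\sigma^2}),\qquad h=o(a),\qquad hR\to0,\qquad \nu=O(h).
\label{orders}
\end{equation}
For $\vartheta=O(h)$ let $Q^\circ$ have independent coordinates, where
$X^{(1)}\in\{\vartheta-1,\vartheta+1\}$ has mean $-\sigma\nu$ and
$X^{(2)}\in\{-1,1\}$ has mean $-\nu$. Take
\[
Q=(1-\pi)Q^\circ+\pi\delta_{x_R},\qquad x_R=R(\sigma,1)^\top,\qquad
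t=(-\artanh(\vartheta+\sigma\nu),\;a)^\top .
\]
Then $Q$ is centered and $F=(1-\pi_F)F^\circ+\pi_F\delta_{x_R}$. By
(\ref{orders}), $\pi_F=\pi e^{-aR}(1+o(1))$. Under $F^\circ$ the coordinates are
independent, $X^{(1)}-\vartheta$ is a symmetric sign, and $X^{(2)}$ is a sign with
mean $-\tanh(a+\artanh\nu)$. Uniformly for $|\vartheta|\leq Ch$,
\begin{gather*}
\Omega\to I_2,\qquad \Omega_{12}=\sigma R^{2-q}(1+o(1)),\\
\E X^{(1)}=(1-\pi_F)\vartheta+\sigma\pi_FR,\qquad \E X^{(2)}=-a(1+o(1)).
\end{gather*}
By (\ref{bm}), $H_0$ is the vanishing of
\[
\Omega_{22}\E X^{(1)}-\Omega_{12}\E X^{(2)}
=\vartheta+\sigma h\Big(1+\frac{e^{-aR}}{aR}\Big)+o(h).
\]
The left side is continuous in $\vartheta$, so it has a zero $\vartheta_n=O(h)$.
We fix $\vartheta=\vartheta_n$. Since $\pi R^q=1$, moments of order $q$ are bounded
under $Q$ and under $F$. Hence Condition \ref{RC} holds with the basic $\omega$,
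$S_{11}=I_2$ and $V=1$.

For c) with $k>q$, take $R=y_0/a$, where $y_0>0$ satisfies $\rho(y_0)\neq0$. Then
$y=y_0+o(1)$ at the atom and $y=O(a)$ elsewhere. Thus Condition \ref{RC} holds for
every $\omega$, and
\[
b^\phi=(\Omega^{-1}\E[\rho(y)X])_1
=\sigma e^{-y_0}\rho(y_0)R^{1-q}(1+o(1))+O(a^{k-1}).
\]
This has exact order $a^{q-1}$. In both cases of c), the conclusions about
$T_n^\phi$ follow from Theorem \ref{main}\,b).

For a) and b), take $R=(\log n)/a$. Then $n\pi_F\to0$, so the laws of the sample
under $F$ and $F^\circ$ merge in total variation. Moreover
\[
\sqrt n\,\vartheta_n=-\sigma\sqrt n\,h\,(1+o(1))
=-\sigma(a/\bar\eps_n)^{q-1}(1+o(1)).
\]
By independence, the criterion of $F^\circ$ is
$-\frac12\log\{1-(\theta-\vartheta_n)^2\}$ plus a constant. Its pseudo-true value
is therefore $\vartheta_n$, and its $b^{\phi_0}$ is
$-\vartheta_n/(1-\vartheta_n^2)$. Its multiplier at $\theta_0$ is
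$(-\artanh\vartheta_n,\,a+\artanh\nu)^\top$, of norm $a(1+o(1))$. Its support is
uniformly bounded, so it satisfies Condition \ref{RC} for every exponent,
including $\infty$. This proves b). Corollary \ref{power}, applied to $F^\circ$
with exponent $\infty$, gives the limit in a) under $F^\circ$, and hence under $F$.

\emph{Step 3: $\theta_0$ is the global minimizer.} Let
$K(t)=\log\E e^{t^\top X}$ and $\mathcal B=\{t:\|t\|\leq(1+\sigma^2)a\}$. We claim
that, uniformly on $\mathcal B$,
\begin{equation}
\nabla^2K=I_2+o(1),\qquad \nabla^3K=o(1/a). \label{K}
\end{equation}
These derivatives are cumulants of the tilt of $F$ by $t$, so (\ref{K}) is clear
in Step 1. In Step 2, for $t\in\mathcal B$ we have
$t^\top x_R\leq(1+\sigma^2)^{3/2}aR\leq(1+2\sigma^2)aR$. The tilted mass of the atom
is therefore at most $C\pi n^{2\sigma^2}$. By (\ref{orders}), its products with
$R^2$ and with $aR^3$ tend to zero, which gives (\ref{K}).

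Now $\Lambda(\theta)=\widetilde K(t_*(\theta))$, where
$\widetilde K(t)=K(t)-t^\top\E X$ and $\nabla K(t_*(\theta))=(\theta,0)^\top$. The
convex function $\widetilde K$ is nondecreasing along rays from the origin and
equals $(1+o(1))\|t\|^2/2$ on $\mathcal B$. Also $t_*=(o(a),a)^\top$. Thus
$\Lambda(\theta)\leq\Lambda(0)$ forces $\|t_*(\theta)\|\leq(1+o(1))a$, and then
(\ref{K}) gives
\[
(\theta,0)^\top=t_*(\theta)-t_*+o(a).
\]
The second coordinate of $t_*(\theta)$ is therefore $a+o(a)$. So its first
coordinate is $o(a)$, and $\theta=o(a)$.

On the interval $|\theta|\leq\sigma^2a/2$, the inverse function theorem and
(\ref{K}) show that $t_*(\theta)$ exists and lies in $\mathcal B$. There
\[
\Lambda'(\theta)=\big(\{\nabla^2K(t_*(\theta))\}^{-1}
\{(\theta,0)^\top-\E X\}\big)_1 .
\]
Since $(\theta,0)^\top-\E X=O(a)$, (\ref{K}) yields $\Lambda''=1+o(1)$ on this
interval. As $\Lambda'(0)=0$, the point $0$ is the unique global minimizer.
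\end{proof}

It remains to consider misspecification that does not vanish. The argument is then
the classical one for misspecified likelihoods (Kent (1982), Vuong (1989)), and
the limit of $U_n$ is due to Schennach (2007). We record its consequences for the
two families.

Let $\Psi(\theta,t,\tau)$ collect $e^\ell$, $e^\ell g(\theta)$ and the functions
averaged in (\ref{grad}), for $\phi$ and for $\phi_0$, with
$\ell=t^\top g(\theta)-\tau$. Put
\[
\dot y=G^\top t_*-\E[e^yG^\top]t_*-A\Omega^{-1}g,\qquad
J=\E[e^y\dot y\dot y^\top].
\]

\begin{theorem}\label{fixed}
Let $F$ be fixed and satisfy $H_0$ with $\eps>0$, and let $g$ be smooth as in
Condition \ref{RC}. Suppose that $\E[(1+e^y)M^2]<\infty$, and that $\Psi$ and its
first derivatives are dominated near $(\theta_0,t_*,\tau_*)$ by a square
integrable function. Let $H=\nabla^2\Lambda(\theta_0)$, and let $\Sigma$ be the
asymptotic covariance matrix of $\sqrt n\,\nabla L_n^{\phi_0}(\theta_0)$. If
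$\Omega$, $H$ and $\Sigma$ are positive definite, then, with
$U\sim\mathcal N(0,H^{-1}\Sigma H^{-1})$,
\[
G_n^2\law U^\top HU,\qquad S_n^\phi\law U^\top JU,\qquad
n^{-1/2}T_n^\phi\law-2(b^\phi)^\top U .
\]
In particular, the level of the test based on $T_n^\phi$ tends to $1/2$ if
$b^\phi\neq0$.
\end{theorem}

\begin{proof}
Domination gives a central limit theorem for $\En\Psi(\theta_0,t_*,\tau_*)$ and a
uniform law of large numbers for the derivatives of $\Psi$. The equations
$\En[e^\ell g(\theta)]=0$ and $\En e^\ell=1$ have the nonsingular limiting Jacobian
$\mathrm{diag}(\Omega,-1)$ in $(t,\tau)$, and (\ref{grad}) is a smooth function of
$t$ and $\En\Psi$. The implicit function theorem and the delta method give,
uniformly for bounded $v$,
\[
\sqrt n\,\nabla L_n^\phi(\theta_0+n^{-1/2}v)
=\sqrt n\,b^\phi+Z_n^\phi+H_\phi v+o_p(1).
\]
Here $Z_n^\phi$ is asymptotically centered normal, $H_\phi$ is a constant matrix
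and $H_{\phi_0}=H$. Hence $U_n=-H^{-1}Z_n^{\phi_0}+o_p(1)$, and integration gives
the first and third limits.

Now $N\leq CM$, so (\ref{dl}) gives
$\sqrt n\{\ell(\hth)-\ell(\theta_0)\}=\dot y^\top U_n+o_p(1)M$, uniformly over the
sample. Since $\max_iM(X_i)=o_p(\sqrt n)$, both $\ell(\hth)-\ell(\theta_0)$ and
$\ell(\theta_0)-y$ are uniformly $o_p(1)$. Expanding $\phi$ at $1$ yields
$S_n^\phi=U_n^\top JU_n+o_p(1)$.
\end{proof}

\begin{remark}
Step 1 in the proof of Theorem \ref{sharp}, with a small fixed $a$, gives
$b^\phi\neq0$ while $H$ and $\Sigma$ are close to $1$. So for every $\phi$ of
finite order, an arbitrarily small fixed misspecification with bounded data can
drive the level of the test based on $T_n^\phi$ to $1/2$.
\end{remark}

\section{Numerical illustration\label{s5}}

Felipe et al. (2015) ran simulations with
$g(X,\theta)=(X-\theta,\;X^2-2\theta^2-\delta)^\top$ and $\theta_0=0$. We read
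their design as this estimating function applied to standard normal data. After
rescaling, it is equivalent to $\delta=1$ and $X\sim\mathcal N(0,\kappa)$ with
$\kappa=1/\delta$. The tilted distribution at $\theta$ is then
$\mathcal N(\theta,1+\theta^2)$, and
\[
\Lambda(\theta)=\frac12\Big\{\log\frac{1+\theta^2}{\kappa}
+\frac{\kappa+\theta^2}{1+\theta^2}-1\Big\}.
\]
Thus $H=2-\kappa$, $\dot y=X$ and $J=1$. The score
$-(\widehat\Omega^{-1}\En g)_1$ has influence function
$-X+\frac12(\kappa-1)e^y(X^3-3X)$. For $1/2<\kappa<2$ this gives
\[
\Sigma=\kappa+\frac{(\kappa-1)^2}{4}\sqrt{\kappa s}\,(15s^3-18s^2+9s),\qquad
s=\frac{\kappa}{2\kappa-1}.
\]
By Theorem \ref{fixed}, $G_n^2\law(\Sigma/H)\chi_1^2$ and
$S_n^\phi\law(\Sigma/H^2)\chi_1^2$; these two limits use the domination assumption
only for $\phi_0$. Both factors differ from $1$ when $\kappa\neq1$ is close to
$1$. Hence the requirement $\eps_n\to0$ cannot be dropped from Theorem \ref{main},
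even for $q=\infty$.

Table \ref{tab} compares the limiting levels with those they report for $n=1000$.
The theory reproduces the direction and approximate size of the distortions. It
also explains why the reported levels of $S_n^\phi$ hardly depend on $\phi$.

\begin{table}[htbp]\centering
\begin{tabular}{ccccc}\hline
&\multicolumn{2}{c}{$G_n^2$}&\multicolumn{2}{c}{$S_n^\phi$}\\
$\delta$&limit&reported&limit&reported\\\hline
$0.7$&$0.238$&$0.258$&$0.373$&$0.417$--$0.419$\\
$1.3$&$0.034$&$0.031$&$0.018$&$0.017$\\\hline
\end{tabular}
\caption{Limiting levels and the simulated levels of Felipe et al. (2015), at
nominal level $0.05$.\label{tab}}
\end{table}

In this design $b^\phi=\E[f'(y)X]=0$ by symmetry. The simulations therefore could
not reveal the linear term in (\ref{Texp}).

\section{Conclusion\label{s6}}

The chi-squared calibration of the empirical $\phi$-divergence tests does not
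require correct specification. For $G_n^2$ and $S_n^\phi$ it holds under any
vanishing misspecification if the weights satisfy a uniform square integrability
condition. With only $q$ moments it holds for $\eps_n=o(\bar\eps_n)$, and beyond
the order $\bar\eps_n$ no test is both uniformly valid and powerful at the
root-$n$ scale. The uncorrected statistics $T_n^\phi$ are more fragile. For
$q\geq3$, every power divergence with $\lambda\neq0$ has threshold $n^{-1/4}$,
however light the tails. This includes $\lambda=-1$, the choice favored by Felipe
et al. (2015). Replacing $T_n^\phi$ by $\widetilde T_n^\phi$ removes this loss.
Estimating functions that are not smooth, and the global minimizer of the sample
criterion under heavy tails, are left for future work.

\appendix
\section*{Appendix}

Condition \ref{RC} and (\ref{rate}) are assumed throughout. Since $W,M\geq1$, the
assumption for $q=\infty$ implies the moment bound for $q=4$. In all cases,
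therefore,
\begin{equation}
\max_iM(X_i)=o_p(\sqrt n),\qquad
\lim_{R\to\infty}\sup_n\E[WM^2\mathbf 1\{M>R\}]=0. \label{ui}
\end{equation}
We use repeatedly that $\eps N\leq\eps^{1/2}M$. The rate (\ref{rate}) enters only
through the next lemma.

\begin{lemma}\label{tail}
If the nonrandom functions $h_n$ satisfy
$|h_n|\leq CW(\eps^{1/2}M+\eps M^2)$, then $\sqrt n(\En h_n-\E h_n)=o_p(1)$.
Moreover, $\eps\,\En[WM^3]=o_p(1)$.
\end{lemma}

\begin{proof}
We may suppose $\eps>0$. If $q=\infty$, then $\E h_n^2=O(\eps)$ and $\E[WM^3]$ is
bounded, which suffices.

Let $q<\infty$ and $\eta(\eps)=\eps^{q-1}\{\log(1/\eps)\}^{2-q}$. This function
increases on $(0,1)$, and
$\sqrt n\,\eta(c\bar\eps_n)\to c^{q-1}(2q-2)^{q-2}$ for each $c>0$. So
(\ref{rate}) implies $\sqrt n\,\eta(\eps)\to0$. Let $L$ be a Lipschitz constant of
$\log\omega$, so that $W\leq\omega(0)e^{L\eps M}$. Put
\[
c=\min(1,q-2),\qquad R=\frac{c\log(1/\eps)}{2L\eps}.
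\]
On $\{M\leq R\}$ we have $W\leq C\eps^{-c/2}$. Hence
\begin{align*}
\E[h_n^2\mathbf 1\{M\leq R\}]
&\leq C\eps^{-c/2}\big(\eps+\eps^2R^{(4-q)_+}\big)\E[WM^q]\\
&\leq C\eps^{c/2}\log^2(1/\eps)\to0,
\end{align*}
and Chebyshev's inequality handles this part of $h_n$. On $\{M>R\}$ we have
$\eps^{1/2}M\leq\eps M^2$ for large $n$, so
\[
\E[|h_n|\mathbf 1\{M>R\}]\leq C\eps\,\E[WM^2\mathbf 1\{M>R\}]
\leq C\eps R^{2-q}\leq C\eta(\eps)=o(n^{-1/2}).
\]
Markov's inequality handles this part. Finally, the same split gives
\[
\eps\,\En[WM^3]\leq\eps R^{(3-q)_+}\En[WM^q]
+\max_iM(X_i)\;O_p(\eta(\eps))=o_p(1).
\]
\end{proof}

In the next lemma $(v,z,s)$ is a free parameter, and
\[
\theta=\theta_0+n^{-1/2}v,\qquad t=t_*+n^{-1/2}z,\qquad
\ell=t^\top g(\theta)-\tau_*-n^{-1/2}s .
\]

\begin{lemma}\label{avg}
Let $\zeta$ be continuously differentiable, with $|\zeta|+|\zeta'|\leq C\omega$.
Uniformly for bounded $(v,z,s)$,
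\begin{align}
\sqrt n\{\En\zeta(\ell)-\E\zeta(y)\}&=-\zeta'(0)s+o_p(1), \label{A1}\\
\sqrt n\{\En[\zeta(\ell)g(\theta)]-\E[\zeta(y)g]\}
&=\zeta(0)(\xi_n+S_{12}v)+\zeta'(0)S_{11}z+o_p(1). \label{A2}
\end{align}
Let $B$ be one of the matrices
\[
e^\ell g(\theta)g(\theta)^\top,\qquad \zeta(\ell)G(\theta),\qquad
e^\ell G(\theta)^\top t\,g(\theta)^\top,
\]
and let $B_*$ be its value at $(v,z,s)=0$. Then $\E B_*$ tends to $S_{11}$,
$\zeta(0)S_{12}$ and $0$, respectively, and uniformly
\begin{equation}
(1+\sqrt n\,\eps)(\En B-\E B_*)=o_p(1). \label{A3}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Preliminary bounds.} From $|\E e^{t_*^\top g}-1|\leq\eps\E[WM]$ we get
$\tau_*=O(\eps)$. Hence $|y|\leq C\eps M$ and $\omega(y)\leq CW$. The difference
$d=\ell-y$ satisfies
\begin{equation}
\sqrt n\,d=z^\top g(\theta)-s+O(\eps^{1/2}M),\qquad |d|\leq Cn^{-1/2}M.
\label{d}
\end{equation}
By (\ref{ui}), $\max_i|d(X_i)|=o_p(1)$ uniformly, and we work on the event that it
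is at most $1$. As $\omega$ is convex with Lipschitz logarithm, we have
$|\zeta|+|\zeta'|\leq CW$ at all points within distance $1$ of the segment from $0$
to $y$. In particular,
\begin{equation}
|\zeta(y)-\zeta(0)|\leq C\eps WM, \label{lip}
\end{equation}
and $\E g=-\E[(e^y-1)g]=O(\eps)$.

Next, $\|g(\theta)-g\|\leq C\min(M,n^{-1/2}N)$. Splitting at $M=n^{1/4}$ and using
(\ref{ui}) gives
\begin{equation}
\En[WM\|g(\theta)-g\|]=o_p(1). \label{E1}
\end{equation}
Together with the weak law of large numbers for uniformly integrable arrays, this
yields
\begin{equation}
\En g(\theta)=o_p(1),\quad \En[g(\theta)g(\theta)^\top]=S_{11}+o_p(1),\quad
\En G=S_{12}+o_p(1). \label{lln}
\end{equation}
Finally, for any $\tilde y$ between $y$ and $\ell$,
\begin{equation}
\En[|\zeta'(\tilde y)-\zeta'(0)|M^2]=o_p(1),\qquad
\E[|\zeta'(y)-\zeta'(0)|M^2]\to0. \label{E2}
\end{equation}
Indeed, for fixed $R$ the arguments tend to zero uniformly on $\{M\leq R\}$, and
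(\ref{ui}) controls the complement.

\emph{Proof of (\ref{A3}).} We first check that $\En B$ and $\E B_*$ have the
stated limits. For the first matrix, use (\ref{lln}) and (\ref{E2}) with
$\zeta=\exp$. For the other two, use (\ref{ui}), (\ref{lln}) and
\[
\|\zeta(\ell)G(\theta)-\zeta(0)G\|+\|e^\ell G(\theta)^\top t\,g(\theta)^\top\|
\leq CW(\eps^{1/2}M^2+n^{-1/2}MN),
\]
where the last term is absent at $(v,z,s)=0$.

It remains to treat the factor $\sqrt n\,\eps$. In each of the three cases the
entries of $\eps B_*$ satisfy the hypothesis of Lemma \ref{tail}, so
$\sqrt n\,\eps(\En B_*-\E B_*)=o_p(1)$. Changing one factor of $B$ at a time gives
\[
\sqrt n\,\|B-B_*\|\leq CW(M^3+MN+\eps M^2N+\eps N^2).
\]
After multiplication by $\eps$, the right side is at most
$CW(\eps M^3+\eps^{1/2}M^2)$. Its sample mean is $o_p(1)$ by Lemma \ref{tail}.

\emph{Proof of (\ref{A1}) and (\ref{A2}).} For some $\tilde y$ between $y$ and
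$\ell$,
\[
\zeta(\ell)g(\theta)=\zeta(y)g+\zeta(y)\{g(\theta)-g\}
+\zeta'(\tilde y)\,d\,g(\theta).
\]
By (\ref{lip}) and Lemma \ref{tail}, the first term contributes
$\zeta(0)\xi_n+o_p(1)$ to (\ref{A2}). Since
$\sqrt n\{g(\theta)-g\}=Gv+O(n^{-1/2}N)$, the second contributes
$\zeta(0)S_{12}v+o_p(1)$, by (\ref{A3}). The third contributes
$\zeta'(0)S_{11}z+o_p(1)$, by (\ref{d}), (\ref{lln}) and (\ref{E2}). The same
bounds, applied to $\zeta(\ell)=\zeta(y)+\zeta'(\tilde y)d$, give (\ref{A1}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{exp}]
By (\ref{lln}), the function $t\mapsto\En e^{t^\top g(\theta)-\tau_*}$ is strictly
convex with probability tending to one. By (\ref{A2}) with $\zeta=\exp$ and $s=0$,
$\sqrt n$ times its gradient is $\xi_n+S_{12}v+S_{11}z+o_p(1)$. On a sufficiently
large sphere of values of $z$ this vector points outwards, for all $v$ in the
bounded set, with limiting probability arbitrarily close to one. Hence $t(\theta)$
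exists, and it corresponds to
\begin{equation}
z(v)=-S_{11}^{-1}(\xi_n+S_{12}v)+o_p(1). \label{z}
\end{equation}
It is continuously differentiable, by the implicit function theorem. By
(\ref{A1}) with $\zeta=\exp$ and $s=0$, we have
$\log\En e^{t(\theta)^\top g(\theta)}=\tau_*+o_p(n^{-1/2})$. So Lemma \ref{avg}
applies to $\ell(\theta)$, with $z=z(v)$ and $s=o_p(1)$.

We compare (\ref{grad}) with (\ref{b}) term by term, recalling that $f'(0)=0$ and
$f''(0)=1$. The first terms differ by
\[
\{\En[f'(\ell)G(\theta)]-\E[f'(y)G]\}^\top t_*
+n^{-1/2}\En[f'(\ell)G(\theta)]^\top z(v),
\]
which is $o_p(n^{-1/2})$ by (\ref{A3}). In the second term, both population
factors $\E f'(y)$ and $\E[e^yG^\top]t_*$ are $O(\eps)$. Their sample versions
differ from them by $O_p(n^{-1/2})$, by (\ref{A1}) and (\ref{A3}). So the products
differ by $o_p(n^{-1/2})$.

For the third term, (\ref{A3}) gives
\[
A\Omega^{-1}\to S_{12}^\top S_{11}^{-1},\qquad
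(1+\sqrt n\,\eps)(\widehat A\,\widehat\Omega^{-1}-A\Omega^{-1})=o_p(1).
\]
Also $\E[f'(y)g]=O(\eps)$, by (\ref{lip}). Hence (\ref{A2}) yields
\[
\sqrt n\{\widehat A\,\widehat\Omega^{-1}\En[f'(\ell)g(\theta)]
-A\Omega^{-1}\E[f'(y)g]\}=S_{12}^\top z(v)+o_p(1).
\]
By (\ref{z}), $-S_{12}^\top z(v)=Z_n+V^{-1}v+o_p(1)$. This proves (\ref{e1}).

By (\ref{d}), $\ell(\theta)-\ell(\theta_0)$ is $o_p(1)$ uniformly over the sample.
Expanding $\phi$ at $1$,
\[
2nD_\phi(p_{ET}(\theta),p_{ET}(\theta_0))
=(1+o_p(1))\,\En\big[e^{\ell(\theta_0)}\,n\{\ell(\theta)-\ell(\theta_0)\}^2\big].
\]
Again by (\ref{d}), uniformly over the sample,
\[
\sqrt n\{\ell(\theta)-\ell(\theta_0)\}
=\{z(v)-z(0)\}^\top g+O_p(1)\|g(\theta)-g\|+o_p(1)M .
\]
The last two terms are negligible, by (\ref{E1}) and $\En[WM^2]=O_p(1)$. Since
$\En[e^{\ell(\theta_0)}gg^\top]=S_{11}+o_p(1)$ and
$z(v)-z(0)=-S_{11}^{-1}S_{12}v+o_p(1)$, we obtain (\ref{e2}).
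\end{proof}

\end{document}
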